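# Sharp Hölder exponents for first-order stochastic dominance constraints with linear recourse and uniform distributions on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrelaxed first-order dominance constraints are never metrically regular with respect to their probability levels. For complete linear recourse with right-hand side uniformly distributed on a full-dimensional polytope in $\mathbb R^s$, $s\ge2$, we determine what replaces this property. If the constraint is feasible and the benchmark has an atom at the lower end of its support, an error bound with exponent $s^{-\min\{k,\operatorname{rank}T\}}$ holds without any constraint qualification. Here $k\le\infty$ counts the realizations of the benchmark and $T\ne0$ is the technology matrix. For every such polytope, every $T\neq0$ and every finite $k$, we construct an instance in which the exponent cannot be improved, even for optimal values. The worst case is thus $s^{-s}$. Without the atom, or with a general convex body in place of the polytope, any prescribed modulus can fail.

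**Key words.** Stochastic programming, stochastic dominance, error bounds, Brunn–Minkowski inequality.

**AMS subject classifications.** 90C15, 90C31, 60E15, 52A40.

## 1. Introduction

Dominance constraints, introduced into stochastic optimization in [3], accept a decision if its random outcome compares favorably with a benchmark. Their stability has been studied for general first-order models in [4] and for outcomes of two-stage programs in [2, 6]. We work in the setting of Claus and Schultz [2]. A decision $x$ from a non-empty polyhedron $X\subseteq\mathbb R^{m_1}$ and a realization $z\in\mathbb R^s$ cause the cost
$$f(x,z):=c^\top x+\min\{q^\top y\mid Wy=z-Tx,\ y\in\mathbb R^{m_2}_+\}.$$
Throughout, $s\ge2$, $T\ne0$, and we assume:

**(A1)** $W(\mathbb R^{m_2}_+)=\mathbb R^s$.

**(A2)** $M_D:=\{u\in\mathbb R^s\mid W^\top u\le q\}\ne\emptyset$.

Then $M_D$ is a polytope and $f(x,z)=c^\top x+\phi(z-Tx)$, where $\phi(t)$ is the maximum of $d^\top t$ over the vertices $d$ of $M_D$.

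Let $\mu$ be the distribution of $z$ and $\nu$ that of the benchmark. For a non-empty set $A\subseteq\mathbb R$ put
$$Q_\eta(x):=\{z\mid f(x,z)\le\eta\},\qquad F_A(x):=\inf_{\eta\in A}\big(\mu[Q_\eta(x)]-\nu[\mathbb R_{\le\eta}]\big),$$
$$\rho(x):=\max\{0,-F_A(x)\},\qquad C_A(\mu):=\{x\in X\mid\rho(x)=0\}.$$
The set $C(\mu):=C_{\mathbb R}(\mu)$ is the feasible set of the dominance constraint. Smaller sets $A$ give relaxations.

Known quantitative stability results for such constraints [2, 4], like those for chance constraints [7, 8], rest on metric regularity or on a Slater point. In [2], metric regularity is derived from a growth condition. The distribution $\mu$ has a density bounded below on a compact support, and the data are subject to the following assumptions:

**(G1)** $0$ is not a vertex of $M_D$.

**(G2)** Some $x_+$ satisfies $(T^\top d-c)^\top x_+\ge1$ for all vertices $d$ of $M_D$.

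As noted in [2, Section 3], growth fails if $A$ is unbounded from below. This leads the authors to benchmarks with realizations $a_1<\dots<a_k$ and to $A=\{a_1,\dots,a_k\}$, which describes $C(\mu)$ exactly.

The same obstruction, however, occurs at the upper end. Since $\nu[\mathbb R_{\le a_k}]=1$, we have $F_A\le0$ everywhere, just as for $A=\mathbb R$ and any $\nu$. So there is no Slater point, and $\{x\in X\mid F_A(x)\ge l\}$ is empty for all $l>0$. This rules out growth and metric regularity at every feasible point.

In particular, the hypotheses of [2, Theorem 3.3] are incompatible. They require $x_0$ to be feasible and $\operatorname{bd}Q_{a_k}(x_0)$ to meet $\operatorname{int}\operatorname{supp}\mu$. By the latter, the open complement of $Q_{a_k}(x_0)$ has positive measure, so $x_0$ is infeasible. This observation does not affect the fixed-level result of [2] or relaxations that omit $a_k$.

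What can still hold for the unrelaxed constraint is an error bound $\operatorname{dist}(x,C(\mu))\le L\rho(x)^\theta$. We determine the optimal $\theta$ for the simplest distributions admitted in [2]. Fix $p_*\in(0,1]$ and $k\in\mathbb N\cup\{\infty\}$, and consider:

**(U)** $\mu$ is the uniform distribution on a polytope $K\subset\mathbb R^s$ with non-empty interior.

**(B)** The set of levels $\Pi:=\{\nu[\mathbb R_{\le\eta}]\mid\eta\in A\}\setminus\{0\}$ is a non-empty subset of $[p_*,1]$ with at most $k$ elements.

For $A=\mathbb R$, (B) says that the benchmark has at most $k$ realizations and an atom of mass at least $p_*$ at the lower end of its support. With $k=\infty$, (B) also covers arbitrary benchmarks on intervals $A=[a,b]$ with $\nu[\mathbb R_{\le a}]\ge p_*$. Under (U) and (B), the optimal exponent is
$$\theta:=s^{-\kappa},\qquad\kappa:=\min\{k,\operatorname{rank}T\}.\tag{1.1}$$
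For $k\ge s=\operatorname{rank}T$ and $s=2,3,4$, this gives $1/4$, $1/27$ and $1/256$.

The form of (1.1), with one root lost in each step of a reduction, is familiar from convex quadratic and convex polynomial inequalities [1, 12]. Recently, Yi, Li and Pong [13] obtained the local exponent $d^{-\min\{m,n\}}$ for a fixed system of $m$ convex polynomials of degree $d$ in $n$ variables. These results do not apply here, since the functions $\mu[Q_\eta(\cdot)]$ are in general neither concave nor polynomial. Moreover, we admit infinitely many constraints and obtain constants that are uniform in the benchmark. Our tools are Hoffman's theorem [9] and an inequality of Diskant [5]. The lower bound realizes, by means of volumes, the chains $\xi_{i-1}^s\le\xi_i$ known from the polynomial literature.

Section 2 treats general systems of probabilistic constraints. Section 3 derives the error bound and shows that neither (U) nor (B) can be omitted. Section 4 contains the matching lower bound, and Section 5 the consequences for stability.

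## 2. An error bound for systems of probabilistic constraints

Hoffman's theorem [9] states that for every matrix $G$ there is a constant $L_G$ with
$$\operatorname{dist}(u,\{v\mid Gv\le g\})\le L_G\|(Gu-g)_+\|_\infty$$
for all $u$ and all $g$ for which the system is solvable.

For convex bodies $P_0,P_1\subset\mathbb R^s$ with interior points, let $V_1$ be the mixed volume $V(P_1,\dots,P_1,P_0)$. Let $r$ be the largest number such that $P_1$ contains a translate of $rP_0$. Diskant's inequality ([5], see also [10, Section 7.2]) reads
$$\Big(V_1^{\frac1{s-1}}-r\,(\operatorname{vol}P_0)^{\frac1{s-1}}\Big)^s\le V_1^{\frac s{s-1}}-\operatorname{vol}P_1\,(\operatorname{vol}P_0)^{\frac1{s-1}},\tag{2.1}$$
where the term in brackets on the left is non-negative. We need the following variant of the stability estimates that are classically derived from it.

**Lemma 2.1.** *There is a constant $L_s$ with the following property. Let $v>0$, $\omega\in[0,\frac12]$, and let $P_0,P_1\subset\mathbb R^s$ be convex bodies with*
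$$\operatorname{vol}P_0,\ \operatorname{vol}P_1\ge(1-\omega)v,\qquad\operatorname{vol}\big(\tfrac12P_0+\tfrac12P_1\big)\le v.$$
*Then $P_1$ contains a translate of $rP_0$ for some $r\in[0,1]$ with $1-r\le L_s\omega^{1/s}$.*

**Proof.** By scaling we may assume $v=1$. The constants in $O(\cdot)$ depend only on $s$. The function $\pi(\tau):=\operatorname{vol}((1-\tau)P_0+\tau P_1)$ is a polynomial of degree at most $s$ on $[0,1]$, and $h:=\pi^{1/s}$ is concave by the Brunn–Minkowski theorem. Hence
$$1-\omega\le h(\tau)\le2h(\tfrac12)-h(1-\tau)\le1+\omega,$$
so $\pi=1+O(\omega)$ uniformly on $[0,1]$. All norms on the polynomials of degree at most $s$ are equivalent, and therefore $\pi'(1)=O(\omega)$.

Since $\pi'(1)=s(\operatorname{vol}P_1-V_1)$, each of $\operatorname{vol}P_0$, $\operatorname{vol}P_1$ and $V_1$ equals $1+O(\omega)$. The right-hand side of (2.1) is thus $O(\omega)$. As $\operatorname{vol}P_0\ge\frac12$, we obtain $r\ge1-O(\omega^{1/s})$. Finally, replace $r$ by $\min\{r,1\}$. $\square$

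Now fix matrices $H\in\mathbb R^{n\times s}$, $B\in\mathbb R^{n\times m}$ and a polyhedron $Y\subseteq\mathbb R^m$. For a non-empty, possibly infinite family $(b_i,p_i)_{i\in I}$ in $\mathbb R^n\times[p_*,1]$, put
$$P_i(t):=\{z\in K\mid Hz\le b_i+Bt\},\qquad\varrho(t):=\sup_{i\in I}\big(p_i-\mu[P_i(t)]\big)_+,$$
and $S:=\{t\in Y\mid\varrho(t)=0\}$.

**Theorem 2.2.** *Assume (U). There are $L,\bar\epsilon>0$, depending only on $K,H,B,Y,p_*$, such that for every family with $S\ne\emptyset$ and every $t\in Y$ with $\varrho(t)\le\bar\epsilon$,*
$$\operatorname{dist}(t,S)\le L\,\varrho(t)^{s^{-\kappa'}},\qquad\kappa':=\min\{|I|,\dim Y\}.$$

**Proof.** We compare $t$ with a nearest point of $S$ and correct the segment between them until its midpoint is feasible.

**Step 1:** We normalize the description. Write $Y=\{t\mid Gt\le g\}$. The constants below depend on $Y$ only through $G$.

Suppose that a row $H_j$ vanishes. Every point $t'$ with $\varrho(t')<p_*$ has $P_i(t')\ne\emptyset$ for all $i$, and so satisfies $-B_jt'\le\inf_i(b_i)_j$. We add this inequality to the description of $Y$ and delete row $j$. This changes neither $S$ nor the values of $\varrho$ on the new set $Y$, and the new $Y$ contains $t$ if $\bar\epsilon<p_*$.

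Next, we append the facet inequalities of $K$ to the system, with zero rows in $B$. Now $P_i(t)=\{z\mid Hz\le b_i+Bt\}\subseteq K$, and $H$ has no zero row. The symmetric difference of $P_i(t)$ and $P_i(t')$ is covered by slabs of widths $|B_j(t-t')|/\|H_j\|$, one for each row. Hence $\varrho$ is Lipschitzian with a constant independent of the family.

In particular, $S$ is closed. Let $y$ be a point of $S$ nearest to $t$.

**Step 2:** We describe linearly those $u$ for which $P_i(y+u)$ contains a translate of $P_i(y)$. Define $e_i\ge0$ by
$$(e_i)_j:=(b_i+By)_j-\max_{z\in P_i(y)}H_jz.$$
Then $P_i(y)+v\subseteq P_i(y+u)$ if and only if $Hv\le e_i+Bu$.

Let $\Lambda$ be the finite set of vertices of $\{\lambda\ge0\mid H^\top\lambda=0,\ \mathbf 1^\top\lambda=1\}$. By Farkas' lemma, a suitable $v$ exists if and only if $u$ belongs to
$$Z_i:=\{u\mid\lambda^\top(e_i+Bu)\ge0\ \ \forall\lambda\in\Lambda\}.$$
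The polyhedron $Z_i$ contains $0$, and its coefficient matrix does not depend on $i$ or $y$. For $u\in Z_i$, the $i$-th constraint holds at $y+u$.

**Step 3:** We show that there is a constant $L_1$ with the following property. If $\varrho(y+u)\le\epsilon\le p_*/2$ and $\mu[P_i(y+u/2)]<p_i$, then
$$\lambda^\top(e_i+Bu)\ge-L_1\epsilon^{1/s}\quad\text{for all }\lambda\in\Lambda,\tag{2.2}$$
$$0<-\lambda^\top Bu\le2L_1\epsilon^{1/s}\quad\text{for some }\lambda\in\Lambda.\tag{2.3}$$

We have $\frac12P_i(y)+\frac12P_i(y+u)\subseteq P_i(y+u/2)$. So Lemma 2.1 applies with the volume $p_i\operatorname{vol}K$ and $\omega=\epsilon/p_*$. It yields a vector $v$ and $r\in[0,1]$ with
$$rP_i(y)+v\subseteq P_i(y+u),\qquad1-r\le L_s(\epsilon/p_*)^{1/s}.$$
Write $z+v=(rz+v)+(1-r)z$ for $z\in P_i(y)$. This gives
$$Hv\le e_i+Bu+(1-r)\max_{z\in K}\|Hz\|_\infty\,\mathbf 1,$$
and multiplication by $\lambda^\top$ proves (2.2).

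Since $u/2\notin Z_i$, some $\lambda\in\Lambda$ satisfies $0\le\lambda^\top e_i<-\frac12\lambda^\top Bu$. For this $\lambda$, (2.2) gives $-\lambda^\top Bu\le-\frac12\lambda^\top Bu+L_1\epsilon^{1/s}$, which proves (2.3).

**Step 4:** We construct the corrections. Start with $U_0:=Y-y$, $u_0:=t-y$ and $\epsilon_0:=\varrho(t)$. Suppose that we have a polyhedron $U_j\subseteq U_0$ containing $0$ and a point $u_j\in U_j$ with $\varrho(y+u_j)\le\epsilon_j\le p_*/2$.

If $y+u_j/2\in S$, we stop. Otherwise some constraint $i_j$ is violated at this point, which lies in $Y$ by convexity. Choose $\lambda_j$ as in (2.3), put
$$U_{j+1}:=U_j\cap Z_{i_j}\cap\{u\mid\lambda_j^\top Bu=0\},$$
and let $u_{j+1}$ be the projection of $u_j$ onto $U_{j+1}$.

Each $U_{j+1}$ contains $0$. It is described by inequalities whose rows come from one finite list, namely the rows of $G$ and the vectors $\pm\lambda^\top B$, $\lambda\in\Lambda$. So a single Hoffman constant serves for all steps. By (2.2), (2.3) and Step 1, there are constants $L_2,L_3\ge1$ with
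$$\|u_{j+1}-u_j\|\le L_2\epsilon_j^{1/s},\qquad\varrho(y+u_{j+1})\le L_3\epsilon_j^{1/s}=:\epsilon_{j+1}.$$
Since $s\ge2$, we have $\epsilon_j\le L_3^2\epsilon_0^{s^{-j}}$. Choose $\bar\epsilon$ so small that this is at most $p_*/2$ for all $j\le m$.

**Step 5:** We count the corrections in two ways. For $l<j$ we have $u_j/2\in Z_{i_l}$, so the indices $i_0,i_1,\dots$ are distinct. Moreover, $\lambda_l^\top Bu_j=0$ for $l<j$, while $\lambda_j^\top Bu_j\ne0$. Hence the vectors $u_j$ that require a correction are linearly independent, and they lie in the linear space parallel to $Y$.

The procedure therefore stops at some $J\le\kappa'$ with $y+u_J/2\in S$. By the choice of $y$,
$$\|u_0\|\le\|u_0-u_J/2\|\le\tfrac12\|u_0\|+\tfrac12\|u_0-u_J\|.$$
It follows that $\operatorname{dist}(t,S)=\|u_0\|\le\|u_0-u_J\|\le mL_2L_3^2\,\epsilon_0^{s^{-\kappa'}}$. $\square$

## 3. An error bound for dominance constraints uniformly in the benchmark

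The cost depends on $x$ through $(Tx,c^\top x)$, which may range over $\operatorname{rank}T+1$ dimensions. The next lemma allows us to save one of them. Fix $\ell>\max_{d\in M_D}\|d\|$ and put $L_0:=2\ell\operatorname{diam}K$.

**Lemma 3.1.** *Assume (U). If $\mu[Q_\eta(x)]>0$ and $\epsilon\in(0,1]$, then*
$$\mu[Q_{\eta+L_0\epsilon^{1/s}}(x)]\ge\min\{1,\mu[Q_\eta(x)]+\epsilon\}.$$

**Proof.** Let $\tau:=L_0\epsilon^{1/s}/2$, and suppose that the left-hand side is less than $1$. On $K$, the function $f(x,\cdot)$ then takes a value at most $\eta$ and a value above $\eta+2\tau$. So it equals $\eta+\tau$ at some $\bar z\in K$.

The set $\bar z+\epsilon^{1/s}(K-\bar z)\subseteq K$ has measure $\epsilon$, and on it $|f(x,\cdot)-\eta-\tau|<\tau$. It is therefore contained in $Q_{\eta+2\tau}(x)\setminus Q_\eta(x)$. $\square$

**Theorem 3.2.** *Assume (A1), (A2), (U). There are $L,\bar\epsilon>0$, depending only on $c,q,T,W,X,K,p_*$, with the following property. If $(\nu,A)$ fulfills (B) and $C_A(\mu)\ne\emptyset$, then, with $\theta$ from (1.1),*
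$$\operatorname{dist}(x,C_A(\mu))\le L\rho(x)^\theta\qquad\text{for all }x\in X\text{ with }\rho(x)\le\bar\epsilon.$$
*If $X$ is bounded, the restriction $\rho(x)\le\bar\epsilon$ can be dropped.*

**Proof.** For $p\in\Pi$ let $\eta_p:=\inf\{\eta\in A\mid\nu[\mathbb R_{\le\eta}]=p\}$, which is finite. By right continuity of distribution functions,
$$\rho(x)=\sup_{p\in\Pi}\big(p-\mu[Q_{\eta_p}(x)]\big)_+.$$
Fix $x\in X$ with $0<\epsilon:=\rho(x)\le\bar\epsilon<p_*$.

**Step 1:** We first correct $Tx$. On the polyhedron $Y:=TX$ define
$$\chi(t):=\inf\{c^\top x'\mid x'\in X,\ Tx'=t\}.$$
By linear programming duality, either $\chi\equiv-\infty$ on $Y$, or $\chi$ is a maximum of finitely many affine functions on $Y$. In the first case put $\bar t:=Tx$.

In the second case, the sets $P_p(t):=\{z\in K\mid\chi(t)+\phi(z-t)\le\eta_p\}$, $p\in\Pi$, have the form required in Theorem 2.2, with $H$ and $B$ independent of $\nu$ and $A$. Since $\chi(Tx')\le c^\top x'$ on $X$, we have $\varrho(Tx')\le\rho(x')$ there. In particular, $S\ne\emptyset$. As $\dim Y\le\operatorname{rank}T$, there is $\bar t\in S$ with $\|\bar t-Tx\|\le L'\epsilon^\theta$, where $L'$ comes from Theorem 2.2.

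**Step 2:** We lift $\bar t$ to a feasible point. Put $\tau:=\ell\|\bar t-Tx\|+L_0\epsilon^{1/s}$. The system
$$x'\in X,\qquad Tx'=\bar t,\qquad c^\top x'\le\max\{\chi(\bar t),\,c^\top x-\tau\}$$
is solvable, and $x$ violates it by at most $\max\{\|\bar t-Tx\|,\tau\}$. Since $\theta\le1/s$, Hoffman's theorem gives a solution $x'$ with $\|x'-x\|\le L\epsilon^\theta$.

If $c^\top x'\le\chi(\bar t)$, then $x'\in C_A(\mu)$ because $\bar t\in S$. Otherwise $f(x',z)\le f(x,z)-L_0\epsilon^{1/s}$ for all $z$. Since $\mu[Q_{\eta_p}(x)]\ge p-\epsilon>0$, Lemma 3.1 then gives $\mu[Q_{\eta_p}(x')]\ge p$ for all $p\in\Pi$. Again $x'\in C_A(\mu)$.

For bounded $X$, the last assertion follows by enlarging $L$. $\square$

**Remark 1.** Under (G2) we have $f(x+\tau x_+,z)\le f(x,z)-\tau$ for $\tau\ge0$. By Lemma 3.1, if $\rho(x)<p_*$, the point $x+L_0\rho(x)^{1/s}x_+$ is feasible whenever it lies in $X$. Near interior points of $X$, (G2) thus improves the exponent to $1/s$.

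The next two examples show that (B) and (U) cannot be omitted, even under (G1). In both, $\omega:[0,1]\to\mathbb R_+$ is any nondecreasing function with $\omega(\epsilon)\to0$ as $\epsilon\to0$, and $A=\mathbb R$.

**Example 1** (no lowest atom). Let $K=[0,1]^2$, $X=[0,1]$ and $f(x,z)=\max\{z_1,z_2-x\}$. Then $\mu[Q_\eta(x)]=\eta\min\{1,\eta+x\}$ for $\eta\in[0,1]$. For $n\ge4$ put $x_n:=\frac12-\frac1n$ and choose $\eta_n\in(0,\frac14]$ with $\eta_{n+1}\le\eta_n/4$ and $\omega(\eta_n)\le n^{-2}$.

The numbers $p_n:=\eta_n(\eta_n+x_n)\in(\eta_n/4,\eta_n)$ decrease to $0$. Let $\nu$ be concentrated on the points $\eta_n$ and $1$, with $\nu[\mathbb R_{\le\eta_n}]=p_n$. The constraint at $\eta_n$ reads $x\ge x_n$, and the one at $1$ always holds. So $C(\mu)=[\frac12,1]$ and $\rho(x_n)\le p_{n+1}<\eta_n$, which gives
$$\operatorname{dist}(x_n,C(\mu))=1/n\ge n\,\omega(\rho(x_n)).$$

**Example 2** (non-polyhedral support). Choose $\alpha_j>0$ with $\sum_j\alpha_j\le\frac12$ and $\omega(\sum_{j>n}\alpha_j)\le n^{-2}$ for all $n\ge1$. Put $\psi(t):=\sum_j\alpha_j(t-1/j)_+$, and let $\mu$ be uniform on the convex body
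$$K:=\{z\in\mathbb R^2\mid|z_1|\le2,\ 0\le z_2\le1-\psi(|z_1|-1)\}.$$
Take $X=[-1,1]$, $f(x,z)=|z_1-x|$, and a benchmark with realizations $1$ and $3$, where $\nu[\{1\}]=2/\operatorname{vol}K$. Then $\rho(x)=(\operatorname{vol}K)^{-1}\int_0^{|x|}\psi$. Hence $C(\mu)=\{0\}$ and $\operatorname{dist}(1/n,C(\mu))\ge n\,\omega(\rho(1/n))$.

## 4. Optimality of the exponent

In this section $A=\mathbb R$. We begin with the smallest instance in which two roots accumulate.

**Example 3.** Let $K=[3,4]\times[0,4]$, $X=\mathbb R^2$, $T=I_2$, $c=(-\frac12,2)^\top$ and
$$\phi(t)=\max\{t_2,\ \tfrac18t_1+\tfrac12t_2,\ 3t_2-t_1\}.$$
Let the benchmark take the values $1$ and $9$ with probabilities $\frac14$ and $\frac34$. With $\xi:=\frac12x_1-x_2$, we have for $x$ near $0$
$$4\mu[Q_9(x)]=4-\tfrac16\xi_+^2,\qquad4\mu[Q_1(x)]=1+\xi-\tfrac12(x_2-3\xi)_+^2.$$
Locally, feasibility therefore means $\xi=0$ and $x_2\le0$. For small $r>0$, the point with $\xi=r$ and $x_2=\sqrt{2r}$ has $\rho=r^2/24$. Its distance from $C(\mu)$ is of order $\rho^{1/4}$.

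The same phenomenon can be produced for any given distribution satisfying (U) and any technology matrix.

**Theorem 4.1.** *Let $\mu$ fulfill (U), let $T\in\mathbb R^{s\times m_1}\setminus\{0\}$ and $k\in\mathbb N$ be arbitrary, and define $\theta$ by (1.1). Then there are data $c,q,W$ fulfilling (A1), (A2), (G1), a cube $X$ with center $x_0$, a benchmark with exactly $k$ realizations, a linear function $g$, and $\beta>0$ with the following properties. The point $x_0$ minimizes $g$ on $C(\mu)$. For all small $\epsilon>0$ there are points $x_\epsilon\in X$, converging to $x_0$ as $\epsilon\to0$, such that:*

1. *$\rho(x_\epsilon)=\epsilon$, $\ \operatorname{dist}(x_\epsilon,C(\mu))\ge\beta\epsilon^\theta$, and $g(x_\epsilon)\le g(x_0)-\beta\epsilon^\theta$.*
2. *$x_\epsilon\in C(\sigma_\epsilon)$, where $\sigma_\epsilon$ is the uniform distribution on a polytope obtained from $K$ by cutting off one vertex, and $\sup_E|\sigma_\epsilon[E]-\mu[E]|=\epsilon$, the supremum being taken over all Borel sets.*

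**Proof.** At each critical level, one linear piece of $\phi$ will cut through $K$ and a second one will touch the resulting section in a single vertex. Moving the first changes the volume linearly, while moving the second changes it only to order $s$. Put $R:=T\mathbb R^{m_1}$ and $n:=k-\kappa\ge0$.

**Step 1:** We construct one piece for each level, modeled on the tangents of a parabola. Choose $t_*\in R\setminus\{0\}$. Since $s\ge2$, there are $\alpha\perp t_*$ and $\alpha_0\in\mathbb R$ such that $h(z):=\alpha^\top z-\alpha_0$ maps $K$ onto $[0,k]$. For $M>0$ let $t_0:=Mt_*$ and $K':=K-t_0$, so that $h(K')=[0,k]$ as well.

The vector $d:=2i\alpha+(2i\alpha_0+i^2)\,t_0/\|t_0\|^2$ satisfies
$$d^\top\zeta-\big(2ih(\zeta)-i^2\big)=(2i\alpha_0+i^2)\,\frac{t_0^\top(\zeta+t_0)}{\|t_0\|^2}.$$
The right-hand side is $O(1/M)$ uniformly for $\zeta\in K'$. Put $\delta:=1/(k+2)$ and fix $M$ so large that the open sets
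$$O_i:=\{d\in\mathbb R^s\mid|d^\top\zeta-2ih(\zeta)+i^2|<\delta\ \ \forall\zeta\in K'\},\qquad i=0,\dots,k,$$
are non-empty.

Given vectors $d_i\in O_i$, put $b_i:=i^2$ for $1\le i<k$ and $b_k:=\max_{\zeta\in K'}d_k^\top\zeta$. Then $|b_k-k^2|<\delta$, so $0<b_1<\dots<b_k$. For $1\le i\le k$ define
$$P_i:=\{\zeta\in K'\mid d_i^\top\zeta\le b_i\},\qquad S_i:=\{\zeta\in K'\mid d_i^\top\zeta=b_i\}.$$
On $P_i$ we have $h\le i+\delta/2$. For $\zeta\in P_i$ and $j\in\{1,\dots,k\}\setminus\{i\}$, it follows that
$$d_j^\top\zeta<2ij-j^2+(j+1)\delta\le i^2-1+(k+1)\delta=i^2-\delta<b_i.\tag{4.1}$$

For $i<k$, the function $d_i^\top\zeta$ is below $b_i$ where $h=0$ and above $b_i$ where $h=k$. So $S_i$ meets $\operatorname{int}K'$. Together with (4.1), this gives $P_1\subset\dots\subset P_k=K'$, with positive and strictly increasing volumes.

**Step 2:** We choose the $d_i$ in general position. Put
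$$\bar c:=\tfrac12(d_k+d_{k-1}),\qquad w_i:=d_i-\bar c,$$
so that $w_k=-w_{k-1}$. By (4.1), $w_i^\top\zeta>0$ on $S_i$ for $1\le i<k$. We require:

- (a) $S_k$ consists of a single vertex $v_k$ of $K'$.
- (b) The linear forms $w_n,\dots,w_{k-1}$ are linearly independent on $R$.
- (c) For $n<i<k$, the ratio $w_{i-1}^\top\zeta/w_i^\top\zeta$ takes distinct values at distinct vertices of $S_i$.

Choose $d_k,d_{k-1},\dots,d_0$ in this order. At each stage, only finitely many proper affine subspaces have to be avoided. This is clear for (a), and for (b) it follows from $\kappa\le\dim R$.

Condition (c) restricts $d_{i-1}$ after $\bar c$, $w_i$ and $S_i$ have been fixed. It demands
$$w_{i-1}^\top\Big(\frac v{w_i^\top v}-\frac{v'}{w_i^\top v'}\Big)\ne0$$
for distinct vertices $v,v'$ of $S_i$. The vector in brackets is non-zero, because $v$ and $v'$ lie in a hyperplane that misses the origin. So the choice is possible.

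**Step 3:** We add the touching pieces and define the instance. For $n<i<k$, let $\gamma_i$ be the least of the values in (c), attained at the vertex $v_i$. Then $(w_{i-1}-\gamma_iw_i)^\top\zeta$ vanishes at $v_i$ and is positive on the rest of $S_i$. Put
$$d_i':=d_i-\tau(w_{i-1}-\gamma_iw_i).$$
For small $\tau>0$, we have
$$d_i'^\top\zeta\le b_i\text{ on }P_i,\text{ with equality only at }v_i,\qquad d_i'^\top\zeta<b_j\text{ on }P_j\ \ (j\ne i).\tag{4.2}$$
Indeed, the first statement only has to be checked at the vertices of $P_i$, and each of these either lies in $S_i$ or satisfies $d_i^\top\zeta<b_i$. The second follows from (4.1) by compactness. Fix such a $\tau$.

Let $\mathcal D$ consist of $d_1,\dots,d_k$ and the vectors $d_i'$, $n<i<k$. Write $\operatorname{conv}\mathcal D=\{u\mid W^\top u\le q\}$. This set is non-empty and bounded, so (A2) and (A1) hold. Each element of $\mathcal D$ attains a positive value on $K'$, so (G1) holds.

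Put $c:=T^\top\bar c$, choose $x_0$ with $Tx_0=t_0$, and let $X:=x_0+[-1,1]^{m_1}$. The benchmark has the realizations $a_i:=b_i+c^\top x_0$, with
$$\nu[\mathbb R_{\le a_i}]:=\frac{\operatorname{vol}P_i}{\operatorname{vol}K}\quad(n<i\le k),\qquad\nu[\mathbb R_{\le a_i}]:=\frac{\operatorname{vol}P_i}{2\operatorname{vol}K}\quad(1\le i\le n).$$

For $x\in X$ write $t:=T(x-x_0)$ and $\xi_i:=w_i^\top t$. The set $(K\cap Q_{a_i}(x))-t_0$ equals
$$P_i(t):=\{\zeta\in K'\mid d^\top\zeta\le b_i+(d-\bar c)^\top t\ \ \forall d\in\mathcal D\}.$$
By (4.1) and (4.2), $P_i(0)=P_i$, so $x_0\in C(\mu)$. Keeping only the inequalities for $d_i$ and $d_i'$ gives
$$P_k(t)\subseteq\{\zeta\in K'\mid d_k^\top\zeta\le b_k-\xi_{k-1}\},\tag{4.3}$$
and, for $n<i<k$,
$$P_i(t)\subseteq\{\zeta\in K'\mid d_i^\top\zeta\le b_i+\xi_i,\ \ d_i'^\top\zeta\le b_i+\xi_i-\tau(\xi_{i-1}-\gamma_i\xi_i)\}.\tag{4.4}$$
The omitted inequalities are strict on the compact set $P_i$ when $t=0$. Hence equality holds in (4.3) and (4.4) for all small $t$.

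**Step 4:** We show that every $x\in C(\mu)$ satisfies $\xi_n\le0$. A closed subset of a convex body with the same positive volume is the whole body. Feasibility thus gives $P_k(t)=K'$. Inserting $v_k$ into (4.3) yields $\xi_{k-1}\le0$.

Suppose that $\xi_i\le0$ for some $i$ with $n<i<k$. Then $P_i(t)\subseteq P_i$, and feasibility forces equality. Insert $v_i$ into (4.4). The first inequality gives $\xi_i=0$, and the second then gives $\xi_{i-1}\le0$. The claim follows by induction.

Consequently, $x_0$ minimizes $g(x):=-w_n^\top Tx/\|T^\top w_n\|$ on $C(\mu)$. The denominator is non-zero by (b).

**Step 5:** We construct almost feasible points at which $\xi_n$ is large. By (b), the values $\xi_n,\dots,\xi_{k-1}$ can be prescribed freely, with $x-x_0$ depending linearly on them. For a constant $\gamma>0$ to be chosen and small $r>0$, define $x(r)$ by
$$\xi_{k-1}=r,\qquad\xi_{i-1}=\gamma\,\xi_i^{1/s}\quad(n<i<k).$$
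Then $x(r)\to x_0$ as $r\to0$, and $\xi_n$ is a positive constant times $r^{s^{1-\kappa}}$. For small $r$ we have $0<\xi_i\le\xi_{i-1}$. The positive constants $L_4,L_5,L_6$ below do not depend on $\gamma$ or $r$.

Let $n<i<k$. Since $S_i$ meets $\operatorname{int}K'$, the first inequality in (4.4) alone defines a set of volume at least $\operatorname{vol}P_i+L_4\xi_i$. By (4.2), the system
$$\zeta\in K',\qquad d_i^\top\zeta\le b_i,\qquad d_i'^\top\zeta\ge b_i$$
has the unique solution $v_i$. A point removed by the second inequality in (4.4) violates this system by at most a constant times $\xi_{i-1}$. By Hoffman's theorem, all such points lie in a ball around $v_i$ whose radius is a constant times $\xi_{i-1}$. Therefore
$$\operatorname{vol}P_i(t)\ge\operatorname{vol}P_i+L_4\xi_i-L_5\xi_{i-1}^s=\operatorname{vol}P_i+(L_4-L_5\gamma^s)\,\xi_i.$$
Fix $\gamma$ with $L_5\gamma^s\le L_4$. For small $r$, the constraints with $n<i<k$ then hold at $x(r)$. Those with $i\le n$ hold by continuity, since they are strict at $x_0$.

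Only the constraint at $a_k$ remains. By (a), (4.3) and Hoffman's theorem, $K'\setminus P_k(t)$ is a cap of positive volume within distance $O(r)$ of $v_k$. Hence
$$0<\rho(x(r))=1-\mu[Q_{a_k}(x(r))]\le L_6r^s.$$
This function of $r$ is continuous, so it takes every small value $\epsilon>0$. Let $x_\epsilon$ be a corresponding point. Then $r\ge(\epsilon/L_6)^{1/s}$, and $\xi_n$ is at least a positive constant times $\epsilon^{s^{-\kappa}}$. Since $g$ has Lipschitz constant $1$, Step 4 gives the first assertion.

**Step 6:** We make $x_\epsilon$ feasible by perturbing $\mu$. Let $\sigma_\epsilon$ be $\mu$ conditioned on $Q_{a_k}(x_\epsilon)$, a set of measure $1-\epsilon$. By (4.3), $\sigma_\epsilon$ has the stated form and the stated distance from $\mu$. It assigns mass $1$ to $Q_{a_k}(x_\epsilon)$, and it does not decrease the masses of the subsets $Q_{a_i}(x_\epsilon)$, $i<k$. Hence $x_\epsilon\in C(\sigma_\epsilon)$. $\square$

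**Remark 2.** For $k=1$, the instance fulfills (G2), because $\mathcal D=\{d_1\}$ and $T^\top w_1\ne0$. So the exponent $1/s$ in Remark 1 is optimal.

For any $k$, (G2) can be enforced by adding a variable in $[0,1]$ with cost $1$ and a zero column in $T$. Feasible points remain feasible when this variable is set to $0$. All conclusions of Theorem 4.1 therefore persist at $(x_0,0)$, which is now a boundary point of $X$. Thus the global assumptions of [2] together allow no better exponent than (1.1).

## 5. Implications

Let $X$ be bounded and $g$ Lipschitzian on $X$. For a probability measure $\sigma$ on $\mathbb R^s$, let $\rho_\sigma$ be the residual $\rho$ formed with $\sigma$ in place of $\mu$. For $\epsilon\ge0$ put
$$C_A^\epsilon(\sigma):=\{x\in X\mid\rho_\sigma(x)\le\epsilon\},\qquad\varphi^\epsilon(\sigma):=\inf\{g(x)\mid x\in C_A^\epsilon(\sigma)\},$$
and $\varphi:=\varphi^0$. Perturbations are measured by the discrepancy
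$$\operatorname{dist}_{\mathcal B}(\mu,\sigma):=\sup_{\eta\in A,\,x\in X}\big|\mu[Q_\eta(x)]-\sigma[Q_\eta(x)]\big|.$$

**Corollary 5.1.** *Assume (A1), (A2), (U), (B) and $C_A(\mu)\ne\emptyset$. There is $L>0$ such that the following hold for all $\sigma$ and $\epsilon\ge0$, where $\delta:=\operatorname{dist}_{\mathcal B}(\mu,\sigma)$.*

1. *Every point of $C_A^\epsilon(\sigma)$ lies within $L(\epsilon+\delta)^\theta$ of $C_A(\mu)$, and $\varphi^\epsilon(\sigma)\ge\varphi(\mu)-L(\epsilon+\delta)^\theta$.*
2. *If $\epsilon\ge\delta$, then $0\le\varphi(\mu)-\varphi^\epsilon(\sigma)\le L\epsilon^\theta$. If in addition $g$ is linear, every minimizer of $g$ on $C_A^\epsilon(\sigma)$ lies within $L\epsilon^\theta$ of the set of minimizers on $C_A(\mu)$.*
3. *If $\nu'$ is another benchmark that fulfills (B) and has a non-empty feasible set under $\mu$, then the Hausdorff distance of the two feasible sets is at most $L\sup_{\eta\in A}|\nu[\mathbb R_{\le\eta}]-\nu'[\mathbb R_{\le\eta}]|^\theta$.*

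*In none of the three statements can $\theta$ be increased in general.*

**Proof.** Since $|\rho_\sigma-\rho|\le\delta$, the first statement follows from Theorem 3.2.

If $\epsilon\ge\delta$, then $C_A(\mu)\subseteq C_A^\epsilon(\sigma)$, which gives the estimate for the values. A minimizer on $C_A^\epsilon(\sigma)$ then has $\rho\le2\epsilon$ and lies in $X':=\{x\in X\mid g(x)\le\varphi(\mu)\}$. For linear $g$, apply Theorem 3.2 to the polyhedron $X'$, whose feasible set is the set of minimizers on $C_A(\mu)$.

The third statement follows by applying Theorem 3.2 to both benchmarks.

For optimality, take the instance of Theorem 4.1. For the first statement use $\sigma_\epsilon$ with tolerance $0$, and for the second use $\sigma=\mu$ with tolerance $\epsilon$. For the third, take $A=\{a_1,\dots,a_k\}$ and $p_*=\nu[\{a_1\}]/2$, and move the mass $\epsilon$ from $a_k$ to a larger value. In each case $x_\epsilon$ becomes feasible. $\square$

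**Remark 3.** The two-sided estimate needs the tolerance. In the instances of Theorem 4.1, moving an arbitrarily small mass of $\mu$ far enough away makes the feasible set empty. On the other hand, for linear $g$ the estimate for minimizers requires no quadratic growth, in contrast to [2, Theorem 4.2].

**Remark 4.** The lower bound also limits every sampling method, by Le Cam's two-point argument [11, Chapter 2]. For a large sample size $N$, take $\epsilon=1/(2N)$ in Theorem 4.1. The laws of $N$ independent observations from $\mu$ and from $\sigma_\epsilon$ have total variation distance at most $\frac12$, while $\varphi(\mu)-\varphi(\sigma_\epsilon)\ge\beta\epsilon^\theta$.

Hence, under one of these two distributions, any estimator of the optimal value errs by at least $\frac\beta2(2N)^{-\theta}$ with probability at least $\frac14$. For $k\ge s=\operatorname{rank}T$, accuracy $\Delta$ with confidence above $\frac34$ for all these distributions therefore requires at least a constant times $\Delta^{-s^s}$ observations.
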